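# A linear regret bound for AMS with one extra threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate median significance (AMS) is commonly optimized by learning a score $f$ with logistic loss and then tuning a threshold on $m$ validation events. Kotłowski (2014) bounded the regret of this method by two square roots: one of the logistic regret of $f$, and one of $1/m$. We show that both disappear if a second threshold is placed on the same score and the two resulting bins are counted separately. The squared AMS then falls short of that of the optimal classifier by at most $4\rho$ times the logistic regret, plus $O(\rho\log m/m)$, where $\rho$ bounds the signal-to-background ratio of the optimal classifier. No margin condition is needed. More generally, $K+j$ optimally tuned thresholds compete with the best $K$-bin selection with constant $2\rho K/j$ for $1\le j\le K/2$, and no constant below $2\rho(K-1)/j$ is possible. Without an extra threshold, no linear bound holds.

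## 1 Introduction

We study the two-stage method of maximizing AMS analyzed by Kotłowski (2014). A real-valued score $f$ is trained with logistic loss, and the events scoring above a tuned threshold are counted. Let $s^*$ and $b^*$ be the signal and background selected by the optimal classifier. Kotłowski's bound on the regret in squared AMS is of order
$$\frac{s^*}{b^*}\sqrt{R_{\log}(f)},$$
where $R_{\log}(f)$ is the logistic regret. He also sketches an argument that tuning on $m$ validation events adds $O(1/\sqrt m)$.

His proof replaces the squared AMS by its tangent plane, and so discards its curvature. For a physicist, however, the curvature is useful. Squared significances of disjoint bins add up, and by convexity, splitting a bin never lowers the total. Splitting needs no new training. This suggests a question: *how many thresholds on an imperfect score make up for one threshold on a perfect score?*

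We show that two thresholds suffice, up to an error that is *linear* in the logistic regret:
$$\mathrm{AMS}^2(\text{optimal classifier})-\mathrm{AMS}^2(\text{two tuned thresholds on }f)\;\le\;4\,\frac{s^*}{b^*}\,R_{\log}(f).$$
The square root is caused by events close to the optimal cut, which a small error in $f$ can move to the wrong side. These are also the events that gain most from a bin of their own, and the gain pays for the loss.

We extend this to any number of bins, with an asymptotically exact constant. We also show that the same extra threshold can simultaneously reduce the cost of validation to $O(\log m/m)$. Hence a rate of $1/n$ for the logistic regret carries over to AMS, up to a logarithm, when $m\asymp n$.

Throughout, the learner has more bins than the benchmark, as in resource augmentation (Sleator and Tarjan, 1985). The bounds hold uniformly over distributions, including those for which an extra bin is worth nothing to a perfect score.

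**Related work.** Kotłowski and Dembczyński (2017) proved square-root bounds for linear-fractional metrics and strongly proper losses. Faster rates are known under margin conditions, both for accuracy (Bartlett et al., 2006) and for non-decomposable metrics (Yan et al., 2018; arXiv:2612.30340). For discrete target losses, Frongillo and Waggoner (2021) showed that smooth, locally strongly convex surrogates, such as logistic loss, cannot beat the square root without such conditions. They, and later Cao et al. (2025), obtain linear bounds by changing the surrogate. We keep the logistic loss and the trained score.

Closest in spirit is the work of Bousquet and Zhivotovskiy (2021). They show that a classifier allowed to abstain competes at a fast rate with classifiers that cannot. They use a special aggregation algorithm derived from that of Audibert (2007), and their bounds concern estimation error rather than surrogate regret. Our analysis of validation borrows the midpoint argument from this line of work.

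Choosing bins is a form of quantization, where the worst-case rate is $m^{-1/2}$ (Bartlett et al., 1998) and fast rates are known under margin conditions (Levrard, 2015). Matchev and Shyamsundar (2019) describe how to form event categories from a learned score. We use the variational form of AMS due to Mackey et al. (2015), and the integral representation of proper losses (Schervish, 1989; Reid and Williamson, 2011). We know of no earlier bound on AMS regret that is linear in the logistic regret.

**Outline.** Section 2 fixes the notation, and Section 3 states the results. The linear bound is proved in Section 4, the validation bound in Section 5, and the lower bounds in Section 6. Section 7 treats other metrics and losses.

## 2 Problem Setting

**Selections and AMS.** Observations $(x,y)\in X\times\{-1,1\}$ are drawn i.i.d., and $\eta(x)=\Pr(y=1\mid x)$. All sets and functions are measurable. For $S\subseteq X$, let
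$$s(S)=\Pr(x\in S,\,y=1),\qquad b(S)=\Pr(x\in S,\,y=-1).$$
A *$K$-bin selection* is a map $h\colon X\to\{0,1,\dots,K\}$, where the value $0$ means that the event is discarded. Let $s_i$ and $b_i$ be the signal and background of $\{h=i\}$. The squared significance of independent counts (Cowan et al., 2011) is
$$\mathrm{AMS}^2(h)=\sum_{i=1}^K \mathrm{AMS}^2(s_i,b_i),\qquad \mathrm{AMS}^2(s,b)=2\Big((s+b)\log\Big(1+\frac sb\Big)-s\Big).$$
We set $\mathrm{AMS}^2(0,0)=0$, and $\mathrm{AMS}^2(s,0)=\infty$ for $s>0$. As in Kotłowski (2014), no regularization term is added to $b$.

**Regret.** Fix $\rho>0$. Let $A^*_K$ be the supremum of $\mathrm{AMS}^2$ over all $K$-bin selections with $s_i\le\rho b_i$ for every $i$. For a selection $h$ with any number of bins, define
$$R_K(h)=A^*_K-\mathrm{AMS}^2(h).$$
The parameter $\rho$ does not restrict the distribution, and $\eta$ may take any value in $[0,1]$. For $K=1$ and $\rho\ge s^*/b^*$, the benchmark is the AMS-optimal classifier, so $R_1$ extends Kotłowski's regret.

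The logistic regret $R_{\log}(f)$ is the excess of $\mathbb E\log(1+e^{-yf(x)})$ over its infimum. It equals $\mathbb E\,D(\eta\|\eta_f)$, where $\eta_f=(1+e^{-f})^{-1}$ and $D$ is the binary Kullback–Leibler divergence.

**Thresholds.** An *upper set* of $f\colon X\to\mathbb R$ is a set $\{f\ge\theta\}$ or $\{f>\theta\}$, with $\theta\in[-\infty,\infty]$. A vector $\theta$ of $N$ thresholds, each with its rule for ties, gives upper sets $S_1\supseteq\dots\supseteq S_N$. They define the $N$-bin selection $h_{f,\theta}(x)=\#\{i: x\in S_i\}$.

**Level functions.** Define the *gain*
$$g(y,a)=2\log(1+a)-2a\,\mathbf 1[y=-1].$$
Differentiating in $a$ shows that (Mackey et al., 2015)
$$\mathrm{AMS}^2(s,b)=\sup_{a\ge0}\big(s\,g(1,a)+b\,g(-1,a)\big),\tag{1}$$
with the unique maximizer $a=s/b$ when $b>0$.

A *level function* is a map $a\colon X\to[0,\rho]$ with finitely many values, and its expected gain is $G(a)=\mathbb E\,g(y,a(x))$. By (1), the selection whose bins are the nonzero level sets of $a$ has $\mathrm{AMS}^2\ge G(a)$. Equality holds if $a=s_i/b_i$ on each bin.

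Let $\mathcal F_N$ be the class of level functions that are nondecreasing functions of $f$ and take at most $N$ nonzero values. Each of them defines a selection $h_{f,\theta}$ with $N$ thresholds. Put
$$A_N(f)=\max_{a\in\mathcal F_N}G(a).$$
The maximum exists because the levels range over a compact set, and any sequence of upper sets has a monotone subsequence whose limit is an upper set.

## 3 Main Result

The central estimate compares the best $K$-bin selection with a mixture of what $K$ and $K+j$ thresholds on $f$ achieve.

**Lemma 1.** *Let $1\le j\le K$ and $0<\gamma\le\min\{1,K/(2j)\}$. For every distribution and every $f$,*
$$A^*_K\;\le\;(1-\gamma)A_K(f)+\gamma A_{K+j}(f)+\frac{2\rho K}{\gamma j}\,R_{\log}(f).$$

The proof is given in Section 4. Like Kotłowski's, it passes through cost-sensitive classification, but it uses an interval of costs in place of a single cost. The lemma yields our main theorem.

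**Theorem 2.** *Let $1\le j\le K$. For every distribution and every $f$, there is a vector $\theta$ of $K+j$ thresholds such that*
$$R_K(h_{f,\theta})\;\le\;2\rho\,\max\Big\{\frac Kj,\,2\Big\}\,R_{\log}(f).$$
*In particular, two thresholds come within $4(s^*/b^*)R_{\log}(f)$ of the squared AMS of the optimal classifier.*

*Proof.* Take $\gamma=\min\{1,K/(2j)\}$ in Lemma 1, and use $A_K(f)\le A_{K+j}(f)$. The thresholds of a maximizer of $G$ in $\mathcal F_{K+j}$ satisfy $\mathrm{AMS}^2(h_{f,\theta})\ge A_{K+j}(f)$. For the last claim, take $K=j=1$ and $\rho=s^*/b^*$. $\square$

These thresholds depend on the unknown distribution. To find them from data, we use the following procedure, with $\rho$ fixed in advance.

1. Learn $f$ on the training sample by minimizing logistic loss.
2. On an independent validation sample of size $m\ge2$, find $\hat a\in\mathcal F_{K+j}$ with the largest average gain. Return the selection $\hat h$ given by its thresholds.

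By (1), step 2 maximizes the empirical squared AMS, with the fitted signal-to-background ratios constrained to be nondecreasing and at most $\rho$. Some constraint is needed, because the empirical AMS is infinite whenever the top-scoring validation event is signal.

A uniform convergence argument would charge $O(1/\sqrt m)$ for step 2, which could cancel the benefit of Theorem 2. The next lemma avoids this. It holds even if $f$ ranks the events badly.

**Lemma 3.** *There is a universal constant $C$ with the following property. Let $1\le j\le K$ and $\gamma,\delta\in(0,1)$. For every distribution and every $f$, with probability at least $1-\delta$,*
$$\mathrm{AMS}^2(\hat h)\;\ge\;(1-\gamma)A_K(f)+\gamma A_{K+j}(f)-\frac{C\rho K}{(1-\gamma)j}\cdot\frac{K\log m+\log(1/\delta)}{m}.$$

The same mixture appears in both lemmas. A fraction $\gamma$ of the value of the extra bins pays for the errors of $f$, and the rest pays for the sampling error. Combining the lemmas gives the guarantee for the whole procedure.

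**Theorem 4.** *Let $1\le j\le K$, and let $\gamma\in(0,1)$ satisfy $\gamma\le K/(2j)$. With probability at least $1-\delta$,*
$$R_K(\hat h)\;\le\;\frac{\rho K}{j}\left(\frac2\gamma R_{\log}(f)+\frac{C}{1-\gamma}\cdot\frac{K\log m+\log(1/\delta)}{m}\right).$$
*In particular, for two thresholds and $\gamma=1/2$,*
$$R_1(\hat h)\;\le\;4\rho R_{\log}(f)+2C\rho\,\frac{\log(m/\delta)}{m}.$$

The selections depend only on how $f$ orders the events. Hence $R_{\log}(f)$ may be replaced in these bounds by its infimum over all strictly increasing transformations of $f$.

Finally, the extra threshold is necessary for both improvements, and the factor $K/j$ cannot be removed.

**Theorem 5.**

*(a) Let $\rho>0$. Suppose that for every distribution and every $f$, some $K+j$ thresholds satisfy $R_K(h_{f,\theta})\le\Lambda R_{\log}(f)$, with $\Lambda<\infty$. Then $j\ge1$. If also $j\le K-1$, then*
$$\Lambda\ge\frac{2\rho(K-1)}{j}.$$

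*(b) Let $\rho\le1$, and let $m$ be large enough in terms of $K$ and $\rho$. Consider any rule that chooses $K+j$ thresholds from $m$ observations. There are a score $f$ and a distribution, with $\eta$ nondecreasing in $f$, on which the expected regret $R_K$ of the rule is at least*
$$\frac{c(K,\rho)}{\sqrt m}\quad\text{if } j=0,\qquad\qquad \frac{\rho(K-1)^2}{1200\,jm}\quad\text{if } 1\le j\le\frac{K-1}{32},$$
*where $c(K,\rho)>0$.*

Thus, for every $\rho$ and $1\le j\le K/2$, the best constant in Theorem 2 lies between $2\rho(K-1)/j$ and $2\rho K/j$. In the range covered by (b), the validation term is optimal up to the factor $\log m$.

For $K=j=1$ we do not know the best constant, but the linear order is optimal. Take one point with signal-to-background ratio $\rho$, one pure background point of probability $u\to0$, and $f\equiv\log\rho$. Any thresholds lose at least $2u(\rho-\log(1+\rho))-O(u^2)$, while $R_{\log}(f)=u\log(1+\rho)$. The ratio is $\rho(1-o(1))$ as $\rho\to0$, so the factor $4$ cannot be lowered below $1$.

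## 4 Proof of Lemma 1

We express both the logistic regret and the AMS through two convex functions of a misclassification cost. The value of an extra bin turns out to be a second difference of one of them. We then compare the two functions between each pair of consecutive levels.

**Logistic regret as an integral over costs.** For $z\ge0$, let
$$V(z)=\max_{S\subseteq X}\big(s(S)-z\,b(S)\big),\qquad V_f(z)=\max_{S\text{ upper set}}\big(s(S)-z\,b(S)\big).$$
Both functions are convex, and $V_f\le V$.

The divergence $D(\eta\|\eta_f)$ is the integral of $|\eta-c|/(c(1-c))$ over all $c$ between $\eta$ and $\eta_f$. Substituting $z=c/(1-c)$ gives
$$D(\eta\|\eta_f)=\int_{z\text{ between }\frac{\eta}{1-\eta}\text{ and }e^f}\big|\eta-z(1-\eta)\big|\,\frac{dz}{z(1+z)}.\tag{2}$$
Take the expectation over $x$ and exchange the order of integration. For almost every $z$, the inner expectation is $V(z)-\big(s(S)-z\,b(S)\big)$ with $S=\{f\ge\log z\}$. Since this $S$ is an upper set,
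$$R_{\log}(f)\;\ge\;\int_0^\infty\frac{V(z)-V_f(z)}{z(1+z)}\,dz.\tag{3}$$

**AMS as a sum over costs.** Fix levels $0=a_0<a_1<\dots<a_k\le\rho$. Give the *gap* $[a_{i-1},a_i]$ a weight and a center:
$$\alpha_i=\int_{a_{i-1}}^{a_i}\frac{2\,dz}{1+z},\qquad c_i=\frac1{\alpha_i}\int_{a_{i-1}}^{a_i}\frac{2z\,dz}{1+z}.$$
We have $g(y,0)=0$ and $\partial_z g(y,z)=\frac{2}{1+z}\big(\mathbf 1[y=1]-z\mathbf 1[y=-1]\big)$. So a level function $a$ with values among these levels satisfies
$$G(a)=\sum_{i=1}^k\alpha_i\big(s(S_i)-c_i\,b(S_i)\big),\qquad S_i=\{a\ge a_i\}.\tag{4}$$
In particular, $G(a)\le\sum_i\alpha_iV(c_i)$.

Conversely, let $S_i$ be an upper set attaining $V_f(c_i)$. These sets decrease with $i$, up to null sets. Indeed, suppose that $i<i'$ and $S_i\subseteq S_{i'}$. By optimality, $T=S_{i'}\setminus S_i$ satisfies $c_{i'}b(T)\le s(T)\le c_i\,b(T)$, so $T$ is null. The sets therefore define a member of $\mathcal F_k$, and (4) gives
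$$A_k(f)\;\ge\;\sum_{i=1}^k\alpha_iV_f(c_i).\tag{5}$$

**The value of an extra level.** Consider one gap $[a,a']$, with weight $\alpha$ and center $c$. Write $w=1+a$ and $w'=1+a'$, and insert the level $\sqrt{ww'}-1$. This produces two gaps of weight $\alpha/2$. Their centers average to $c$, so we denote them by $c-d$ and $c+d$. Both lie in $[a,a']$. The right side of (5) increases by
$$J=\alpha\left(\frac{V_f(c-d)+V_f(c+d)}{2}-V_f(c)\right)\ge0.$$
One plus the center of a gap equals twice its length divided by its weight. Hence
$$1+c-d=\frac{4\sqrt w\,(\sqrt{w'}-\sqrt w)}{\alpha},\qquad 1+c+d=\frac{4\sqrt{w'}\,(\sqrt{w'}-\sqrt w)}{\alpha}.$$
It follows that $d=2(\sqrt{w'}-\sqrt w)^2/\alpha$ and $(1+c+d)^2=8dw'/\alpha$. Since $c+d\le a'$,
$$\frac{\alpha}{4d}\,(c+d)(1+c+d)=2(1+a')\,\frac{c+d}{1+c+d}\;\le\;2a'\;\le\;2\rho.\tag{6}$$

**Bounding the loss in one gap.** Let $0<p\le1/2$, and put $t=2pd\le d$. By convexity, for $0\le v\le t$,
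$$V_f(c\pm v)\le V_f(c)+\frac vd\big(V_f(c\pm d)-V_f(c)\big).$$
The average of $v/d$ over $[0,t]$ is $p$. Averaging the last inequality, and applying Jensen's inequality to $V$, we get
$$\frac1{2t}\int_{c-t}^{c+t}V_f(z)\,dz\le V_f(c)+\frac{pJ}{\alpha},\qquad \frac1{2t}\int_{c-t}^{c+t}V(z)\,dz\ge V(c).$$
Subtracting gives
$$\alpha\big(V(c)-V_f(c)\big)\;\le\;pJ+\frac{\alpha}{4pd}\int_{c-t}^{c+t}\big(V(z)-V_f(z)\big)\,dz.\tag{7}$$
The integrand is nonnegative, and $z(1+z)\le(c+d)(1+c+d)$ on the range of integration. By (6),
$$\alpha\big(V(c)-V_f(c)\big)\;\le\;pJ+\frac{2\rho}{p}\int_a^{a'}\frac{V(z)-V_f(z)}{z(1+z)}\,dz.\tag{8}$$

**Finishing the proof.** Let $h$ be a $K$-bin selection with ratios at most $\rho$. Let $a_1<\dots<a_k$ be its distinct positive ratios, where $k\le K$. We may assume $k\ge1$, since otherwise $\mathrm{AMS}^2(h)=0$. By (1) and (4), $\mathrm{AMS}^2(h)\le\sum_i\alpha_iV(c_i)$.

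Put $G_0=\sum_i\alpha_iV_f(c_i)$ and $p=\gamma j/K\le1/2$. The gaps do not overlap, so summing (8) and using (3) yields
$$\mathrm{AMS}^2(h)\;\le\;(1-\gamma)G_0+\gamma\Big(G_0+\frac jK\sum_iJ_i\Big)+\frac{2\rho K}{\gamma j}R_{\log}(f).$$
By (5), $G_0\le A_K(f)$. Now insert a level into each of the $\min\{j,k\}$ gaps with the largest $J_i$. These gaps account for at least a fraction $j/K$ of $\sum_iJ_i$. Applying (5) to the enlarged set of levels gives $G_0+\frac jK\sum_iJ_i\le A_{K+j}(f)$. It remains to take the supremum over $h$. $\square$

## 5 Proof of Lemma 3

We show that if a nearly optimal level function is far from the optimal one, then an extra bin must be valuable. This bounds the relevant variances, and a concentration inequality does the rest.

Write $N=K+j$ and $A_k=A_k(f)$. Choose $k\in\{K,\dots,N-1\}$ such that
$$\xi:=A_{k+1}-A_k\le\frac{A_N-A_K}{j}.$$
Let $a^*$ maximize $G$ over $\mathcal F_k$, and put $w^*=1+a^*$. We call the level sets of $a^*$ *cells*.

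**Bounding the gain of a perturbation.** Replacing $w^*$ by $w^*e^{\phi}$ changes the expected gain by
$$\Gamma(\phi)=2\,\mathbb E\big[\phi-(1-\eta)w^*(e^\phi-1)\big].$$
Call $\phi\colon X\to\mathbb R$ *admissible* if:

- it is a nondecreasing function of $f$ on each cell;
- the pair $(w^*,\phi)$ takes at most $2N$ values;
- $1\le w^*e^\phi\le1+\rho$.

We claim that every admissible $\phi$ satisfies
$$\Gamma(\phi)\le2N\xi.\tag{9}$$

On each cell, decompose the positive and negative parts of $\phi$ into layers. This gives $\phi=\sum_l v_l\mathbf 1_{T_l}$, with at most $2N$ terms. Here $T_l$ is an upper part of a cell if $v_l>0$, and a lower part if $v_l<0$. At any point, all nonzero terms have the same sign. Since $e^{v+v'}-1\ge(e^v-1)+(e^{v'}-1)$ whenever $vv'\ge0$, we have
$$\Gamma(\phi)\le\sum_l\Gamma(v_l\mathbf 1_{T_l}).$$

A single term moves $T_l$ to a new level in $[0,\rho]$. If this level does not pass the level of the adjacent cell, or there is no such cell, the resulting function is in $\mathcal F_{k+1}$. The term is then at most $\xi$.

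Otherwise, consider the concave function $v\mapsto\Gamma(v\mathbf 1_{T_l})$. It vanishes at $0$. It is nonpositive when $T_l$ reaches the adjacent level, because the resulting function is in $\mathcal F_k$. By concavity it stays nonpositive beyond that point. This proves (9).

**Bounding the variance.** For $a\in\mathcal F_N$, let $Z_a=g(y,a(x))-g(y,a^*(x))$. We show that
$$\mathbb E Z_a^2\le16\rho\,\big(A_N-G(a)+4N\xi\big).\tag{10}$$
Put
$$w=1+a,\qquad \phi=\log\frac{w}{w^*},\qquad \psi=\frac{\phi^2}{16\rho},\qquad H=\mathbb E\big[(1-\eta)(\sqrt w-\sqrt{w^*})^2\big].$$
As functions of $\sqrt w\in[1,\sqrt{1+\rho}]$, the quantities $\log w$ and $w-\log w$ are Lipschitz with constants $2$ and $2\sqrt\rho$. Therefore $\mathbb E[(1-\eta)\phi^2]\le4H$, and
$$\mathbb E Z_a^2=4\,\mathbb E[\eta\phi^2]+4\,\mathbb E\big[(1-\eta)(w-w^*-\phi)^2\big]\le4\,\mathbb E[\eta\phi^2]+16\rho H.\tag{11}$$

Both $w$ and $w^*$ are nondecreasing in $f$, so the pair $(w^*,w)$ takes at most $k+N+1\le2N$ values. Since $|\phi|\le\rho$, the quantity $\phi/2+\psi$ is an increasing function of $\phi$ and lies between $0$ and $\phi$. Hence $\phi/2+\psi$ is admissible.

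A direct calculation gives $\Gamma(\phi/2)=\Gamma(\phi)/2+H$. Moreover,
$$w^*e^{\phi/2}(e^\psi-1)\le\psi\,w^*e^{\phi/2+\psi}\le(1+\rho)\psi,$$
so that
$$\Gamma(\phi/2+\psi)-\Gamma(\phi/2)\;\ge\;2\,\mathbb E\big[\psi\,(\eta-\rho(1-\eta))\big]\;\ge\;\frac{\mathbb E[\eta\phi^2]}{8\rho}-\frac H2.$$
By (9) and the identity $\Gamma(\phi)=G(a)-A_k$,
$$2N\xi\;\ge\;\frac{G(a)-A_k}{2}+\frac H2+\frac{\mathbb E[\eta\phi^2]}{8\rho}.$$
Multiplying by $32\rho$, and using (11) and $A_k\le A_N$, proves (10).

**Bounding the sampling error.** Let $\hat{\mathbb E}$ denote the validation average. Fix $0<\lambda\le1/(4\rho)$, and put $L=\log(4m^{2N}/\delta)$. We claim that, with probability at least $1-\delta$,
$$|\hat{\mathbb E}Z_a-\mathbb EZ_a|\le\lambda\,\mathbb EZ_a^2+\frac{6L}{\lambda m}\qquad\text{for all }a\in\mathcal F_N.\tag{12}$$

Since $e^v\le1+v+v^2$ on $[-1,1]$, the Chernoff bound shows that any fixed $Y$ with $|Y|\le4\rho$ satisfies
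$$|\hat{\mathbb E}Y-\mathbb EY|\le\lambda\,\mathbb EY^2+\frac{L}{\lambda m}\tag{13}$$
with probability at least $1-2e^{-L}$.

Each $a\in\mathcal F_N$ is described by $N$ upper sets and $N$ levels. Divide each of $[0,1]$ and $[0,\rho]$ into $m$ equal intervals. Group the functions according to the intervals containing the probabilities of their sets and their levels. There are at most $m^{2N}$ groups.

Upper sets are nested, so within a group the sets differ only inside a common set $U$ of probability at most $N/m$. The gain is $2$-Lipschitz in the level. Hence $|Z_a|\le2\rho$, and any two members $a,a'$ of a group satisfy
$$|Z_a-Z_{a'}|\le W:=2\rho\,(1/m+\mathbf 1_U),\qquad \mathbb EW\le4\rho N/m.$$
Apply (13) to $W$ and to one representative $Z_{a'}$ of each group. With probability at least $1-\delta$, all these inequalities hold. Then $\hat{\mathbb E}W\le2\,\mathbb EW+L/(\lambda m)$. We also have $\mathbb EZ_{a'}^2\le\mathbb EZ_a^2+4\rho\,\mathbb EW$. Consequently,
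$$|\hat{\mathbb E}Z_a-\mathbb EZ_a|\le\lambda\,\mathbb EZ_a^2+4\,\mathbb EW+\frac{2L}{\lambda m}.$$
This gives (12), because $\mathbb EW\le N/(\lambda m)\le L/(\lambda m)$.

**Finishing the proof.** Put $\tau=(1-\gamma)j/(16N)$ and $\lambda=\tau/(16\rho)$. Let $a^\circ$ attain $A_N$, and let $r=A_N-G(\hat a)$. By the choice of $\hat a$, we have $\hat{\mathbb E}Z_{\hat a}\ge\hat{\mathbb E}Z_{a^\circ}$. Applying (12) and (10) to both functions gives
$$r\le\tau(r+8N\xi)+\frac{12L}{\lambda m}.$$
Since $\tau\le1/2$,
$$r\le16\tau N\xi+\frac{24L}{\lambda m}\le(1-\gamma)(A_N-A_K)+\frac{24L}{\lambda m}.$$
The lemma follows from $\mathrm{AMS}^2(\hat h)\ge G(\hat a)$ and $N\le2K$. $\square$

## 6 Proof of Theorem 5

Both parts use one construction. Heavy points occupy $K$ of the bins, and a light block of events lies near the center of each chosen gap. The $j$ extra bins can isolate only $j$ of these blocks.

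**The construction.** Let $a_0=0$, and let $a_i=\rho-(K-i)\Delta$ for $1\le i\le K$, where $0<\Delta\le\rho/(2K)$. Define $\alpha_i$ and $c_i$ as in Section 4. Each $c_i$ lies below the midpoint of its gap. Given $I\subseteq\{1,\dots,K\}$, the space $X$ consists of:

- points $x_1,\dots,x_K$, each with background probability $1/(2K(1+\rho))$, where $x_i$ has signal-to-background ratio $a_i$;
- for each $i\in I$, a block $x_i'$ with background probability $u$ and ratio $r_i\in[a_{i-1},a_i]$;
- a pure background point $x_0$ with the remaining probability, which is at least $1/4$ for small $u$.

The score $f$ is constant on each block and increases along $x_0,x_1',x_1,\dots,x_K',x_K$. Terms $O(u^2)$ below refer to $u\to0$ with the other parameters fixed.

Let $B$ be the sum of the squared AMS of the points $x_1,\dots,x_K$. Call a threshold selection *regular* if it puts these points into distinct bins, none of which is discarded or contains $x_0$. The maximizer in (1) is unique. So for small $u$, every other threshold selection falls below $B$ by a positive constant.

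In a regular selection with $K+j$ thresholds, each block joins $x_{i-1}$, joins $x_i$, or has its own bin. At most $j$ blocks have their own bins. Put $\bar g(r,a)=r\,g(1,a)+g(-1,a)$. A first-order expansion gives
$$\mathrm{AMS}^2=B+u\sum_{i\in I}\bar g(r_i,v_i)+O(u^2),\tag{14}$$
where $v_i$ is $a_{i-1}$, $a_i$ or $r_i$ in the three cases. From the formula for $\partial_z g$,
$$\bar g(r,a_i)-\bar g(r,a_{i-1})=\alpha_i(r-c_i),\qquad \bar g(r,r)-\bar g(r,a)\le\frac{(r-a)^2}{1+\min\{r,a\}}.\tag{15}$$

**Proof of (a).** Let each block consist of two points with background probability $u/2$ and ratios $c_i\pm t$, so that $r_i=c_i$. Put $f=\log c_i$ on $x_i'$, $f=\log a_i$ on $x_i$ for $i\ge1$, and $f=2\log u$ on $x_0$. By (2),
$$R_{\log}(f)=\frac u2\sum_{i\in I}\int_{c_i-t}^{c_i+t}\frac{t-|z-c_i|}{z(1+z)}\,dz+O(u^2).$$
Compare with the $K$-bin selection that joins the lower point of each block to $x_{i-1}$ and the upper point to $x_i$. Its ratios are at most $\rho$ if $t\le\Delta/2$. Expanding as in (14) and using (15), all choices of $K+j$ thresholds satisfy
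$$R_K\ge u\left(\frac t2\sum_{i\in I}\alpha_i-j\max_{i\in I}\frac{(c_i-a_{i-1})^2}{1+a_{i-1}}\right)-O(u^2).$$

For $j=0$, take $I=\{K\}$ and let $u\to0$. The ratio $R_K/R_{\log}(f)$ is at least of order $1/t$, which is unbounded as $t\to0$.

For $1\le j\le K-1$, take $I=\{2,\dots,K\}$, $n=K-1$ and $t=j\Delta/(2n)$. Let $u\to0$ and then $\Delta\to0$. Since $\alpha_i\sim2\Delta/(1+\rho)$ and $c_i-a_{i-1}\le\Delta/2$,
$$\Lambda\ge\frac{(n\Delta t-j\Delta^2/4)/(1+\rho)}{nt^2/(2\rho(1+\rho))}=\frac{2\rho n}{j}.$$

**Proof of (b).** Now each block is a single point, $\Delta=\rho/(2K)$, and $f$ is any fixed score with the required order.

Suppose first that $j\ge1$. Take $I=\{2,\dots,K\}$, $n=K-1$ and $t=8j\Delta/n\le\Delta/4$. For $\sigma\in\{-1,1\}^I$, put $r_i=c_i+\sigma_it$. The density $2/(1+z)$ lies in $[1,2]$, so $\alpha_i\ge\Delta$, and $c_i$ is at least $\Delta/4$ from both ends of its gap. Thus $r_i\in[a_{i-1},a_i]$.

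If the rule returns a regular selection, let $\hat\sigma_i$ record whether $x_i'$ joins its upper or its lower neighbor. Set $\hat\sigma_i=1$ in all other cases. Compare with the selection that follows $\sigma$. By (14) and (15), for small $u$,
$$R_K\ge u\Delta\big(t\,\#\{i:\hat\sigma_i\ne\sigma_i\}-j\Delta\big)-O(u^2).$$

Flipping one sign moves probability $2ut$ between the outcomes $(x_i',1)$ and $(x_0,-1)$. For small $u$, the $\chi^2$ divergence between the two distributions is at most
$$(2ut)^2\Big(\frac{2}{u\rho}+4\Big)\le\frac{9ut^2}{\rho}.$$
Take $u=\rho/(18mt^2)$. The Kullback–Leibler divergence between the two laws of the sample is then at most $1/2$. By Pinsker's inequality, so is their total variation distance.

Under a uniformly random $\sigma$, each sign is therefore guessed wrongly with probability at least $1/4$. This is Assouad's argument (see Tsybakov, 2009). For some $\sigma$,
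$$\mathbb E R_K\ge u\Delta\Big(\frac{tn}{4}-j\Delta\Big)-O(u^2)=\frac{\rho n^2}{1152\,jm}-O(m^{-2}).$$

For $j=0$, take $I=\{K\}$. There are only two regular selections. As $u\to0$, the difference of their squared AMS, divided by $u$, converges to $\alpha_K(r_K-c_K)$ uniformly, together with its derivative in $r_K$. For a small fixed $u$, the difference therefore has a simple zero $r_0$ inside the gap.

Let $r_K=r_0\pm t$. The two distributions favor different selections, and the wrong choice costs $\Omega(t)$. Their $\chi^2$ divergence is $O(t^2)$. If $t$ is a small multiple of $m^{-1/2}$, the rule chooses wrongly with probability at least $1/4$ under one of them. $\square$

## 7 Generalization beyond AMS and logistic loss

Lemma 1 and Theorem 2 extend to metrics of the form $\sum_i b_i\Phi(s_i/b_i)$. Here $\Phi$ is convex, $\Phi(0)=\Phi'(0)=0$, and $0<\Phi''\le\beta$ on $[0,\rho]$. The familiar $\sum_i s_i^2/b_i$ is an example, with $\beta=2$.

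To see this, replace the measure $2\,dz/(1+z)$ in Section 4 by $\Phi''(z)\,dz$, and insert the extra level at the median of the gap. Each half has weight $\alpha/2$ and density at most $\beta$, so its center is at least $\alpha/(4\beta)$ from the median. Hence $\alpha/(4d)\le\beta$ in (7). Both results follow with $2\rho R_{\log}(f)$ replaced by $\beta\rho(1+\rho)R_{\log}(f)$.

Some smoothness is necessary. Take the cost-sensitive metric $\Phi(z)=(z-c)_+$, two points with ratios $c\pm t$, and $f\equiv\log c$. For any number of bins the regret is of order $t$, while $R_{\log}(f)=O(t^2)$.

The logistic loss can be exchanged for any $\lambda$-strongly proper composite loss $\ell$ (Agarwal, 2014). By definition, its conditional regret is at least $\frac\lambda2(\eta-\hat\eta)^2$, where $\hat\eta$ is an increasing function of $f$. The substitution used in (2) now gives
$$R_\ell(f)\ge\lambda\int_0^\infty\frac{V(z)-V_f(z)}{(1+z)^3}\,dz.$$
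By (7), Lemma 1 and Theorem 2 hold with $2\rho R_{\log}(f)$ replaced by $\beta(1+\rho)^3R_\ell(f)/\lambda$. One extra threshold thus gives a linear regret bound for every such pair of metric and loss.
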